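# A SHORT PROOF OF THE CONVERGENCE ORDER OF A NONMONOTONE LEVENBERG-MARQUARDT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Tang studied a Levenberg-Marquardt (LM) method with the parameter $\lambda_k=\mu_k[(1-\theta)\|F_k\|^\delta+\theta\|J_k^TF_k\|^\delta]$, where $\theta\in[0,1]$, $\delta\in(0,3)$, and $\mu_k$ is controlled by a nonmonotone trust region test. They obtained the convergence order $\min\{1+\delta,4-\delta,2\}$ when the iterates approach the solution set well inside a ball on which the Jacobian is Lipschitz continuous and a local error bound holds. We give a short, self-contained proof of this theorem for all such $\theta$ and $\delta$. A single estimate of the residual at the trial point shows both that the steps are eventually accepted and that they have the stated order. No singular value decomposition, rank theorem or matrix perturbation result is needed. We also reprove their global convergence theorem, which assumes a bounded and Lipschitz continuous Jacobian.

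**Keywords** Nonlinear equations, Levenberg-Marquardt method, local error bound, trust region ratio, convergence order.

**MSC(2010)** 65K05, 90C30.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$. This paper concerns the nonlinear equations

$$F(x)=0, \tag{1.1}$$

whose solution set is denoted by $X^*$. Norms are Euclidean, and $F_k$, $J_k$ stand for $F(x_k)$, $J(x_k)$. Given a parameter $\lambda_k>0$, the Levenberg-Marquardt (LM) step $d_k$ at $x_k$ is the minimizer of

$$\varphi_k(d)=\|F_k+J_kd\|^2+\lambda_k\|d\|^2. \tag{1.2}$$

Yamashita and Fukushima [10] proved quadratic convergence for $\lambda_k=\|F_k\|^2$ with a local error bound in place of nonsingularity. Fan and Yuan [5] extended this to $\lambda_k=\|F_k\|^\delta$, $\delta\in[1,2]$, by means of the singular value decomposition (SVD). Fan [4] introduced a multiplier $\mu_k$ adjusted by a trust region ratio. A survey of the subject is given in [7]. Zhao and Tang [11] combined a nonmonotone ratio with the parameter

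$$\lambda_k=\mu_k\big[(1-\theta)\|F_k\|^\delta+\theta\|J_k^TF_k\|^\delta\big],\qquad \theta\in[0,1],\ \delta\in(0,3). \tag{1.3}$$

Their main result [11, Theorem 3.1] is that iterates approaching $X^*$, in a region with a local error bound and a Lipschitz Jacobian, do so with order $\min\{1+\delta,4-\delta,2\}$.

A proof of this result has two tasks. It must show that the steps are eventually accepted with $\mu_k$ bounded, and it must estimate the progress of an accepted step. In [11], the first task is handled by a dedicated lower bound for the predicted reduction. The second uses the rank theorem of Behling and Iusem [3], two SVDs, perturbation bounds for singular values, and projection estimates quoted from Wang and Fan [9].

It is known that the second task can be done without the SVD, by working with an error bound for the gradient $J^TF$; see Fischer [6] and Behling, Gonçalves and Santos [2]. The closest work is that of Ahookhosh, Aragón Artacho, Fleming and Vuong [1]. With both Hölder exponents equal to one, the exponent in their Proposition 4 is already $\min\{1+\delta,4-\delta,2\}$. However, their multipliers are bounded by hypothesis and every step is taken, so the first task remains. The shortest earlier route to the full theorem that we know is therefore [1, Propositions 2 and 4] together with [11, Lemma 3.4].

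We shorten this route in two ways. First, we prove the gradient error bound with the Jacobian and the residual taken at *different* points. It can then be applied directly to the equation defining $d_k$, and gives

$$\|F(x_k+d_k)\|\le C\max\{\lambda_k,\|d_k\|\}\,\|d_k\| \tag{1.4}$$

for large $k$. Second, we obtain (1.4) before anything is known about acceptance or about an upper bound for $\mu_k$, and we use it for both tasks. Whichever term attains the maximum in (1.4), the ratio test is passed. The dedicated analysis of the predicted reduction is thus no longer needed.

Section 2 states the algorithm, records its elementary properties and proves global convergence. Section 3 proves the convergence order, and Section 4 concludes. No result from the literature is assumed in the proofs.

## 2. The algorithm and its global convergence

For the step $d_k$, write

$$y_k=x_k+d_k,\qquad R_k=F_k+J_kd_k,\qquad E_k=F(y_k)-R_k$$

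for the trial point, the model residual and the linearization error. The predicted reduction and the usual ratio are

$$Pred_k=\|F_k\|^2-\|R_k\|^2,\qquad r_k=\frac{\|F_k\|^2-\|F(y_k)\|^2}{Pred_k}.$$

**Algorithm 2.1** (Zhao and Tang [11])

**Step 0:** Fix $\mu_0>m_0>0$, $0<p_0\le p_1\le p_2<1$, $\theta\in[0,1]$, $\tau\in(0,1]$, $\delta\in(0,3)$ and $x_0\in\mathbb R^n$. Put $\mathcal W_0=\|F_0\|^2$ and $k=0$.

**Step 1:** Stop if $J_k^TF_k=0$. Otherwise define $\lambda_k$ by (1.3) and solve
$$(J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k. \tag{2.1}$$

**Step 2:** Compute $\tilde r_k=(\mathcal W_k-\|F(y_k)\|^2)/Pred_k$. If $\tilde r_k\ge p_0$, accept the step and put $x_{k+1}=y_k$. Otherwise put $x_{k+1}=x_k$.

**Step 3:** Put $\mathcal W_{k+1}=(1-\tau)\mathcal W_k+\tau\|F_{k+1}\|^2$ and
$$\mu_{k+1}=\begin{cases}4\mu_k,&\tilde r_k<p_1,\\ \mu_k,&p_1\le\tilde r_k\le p_2,\\ \max\{\mu_k/4,m_0\},&\tilde r_k>p_2.\end{cases}$$
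Increase $k$ by one and return to Step 1.

The lower bound $m_0$ is written both as $m_0$ and as $m$ in [11]. We assume throughout that the algorithm does not stop. Then $F_k\ne0$, $d_k\neq0$, $\lambda_k>0$ and $\mu_k\ge m_0$ for all $k$.

Equation (2.1) can be rewritten as

$$J_k^TR_k=-\lambda_kd_k. \tag{2.2}$$

Expanding $\|F_k\|^2=\|R_k-J_kd_k\|^2$ therefore gives $Pred_k=\|J_kd_k\|^2+2\lambda_k\|d_k\|^2$. In particular,

$$0<2\lambda_k\|d_k\|^2\le Pred_k\le\|F_k\|^2. \tag{2.3}$$

**Lemma 2.1.** *For every $k$, we have $\|F_k\|^2\le\mathcal W_k$ and $\mathcal W_{k+1}\le \mathcal W_k$. Consequently $\tilde r_k\ge r_k$.*

**Proof.** Suppose that $\|F_k\|^2\le\mathcal W_k$, which holds for $k=0$. Then $\|F_{k+1}\|^2\le\mathcal W_k$, since either $x_{k+1}=x_k$ or $\tilde r_k>0$. The convex combination $\mathcal W_{k+1}$ lies between these two numbers, and induction applies. □

**Lemma 2.2.** *If $\|E_k\|\le L\|d_k\|^2$, then $1-r_k\le L\|F(y_k)\|/\lambda_k$.*

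**Proof.** We have
$$(1-r_k)Pred_k=\|F(y_k)\|^2-\|F(y_k)-E_k\|^2\le2\|F(y_k)\|\|E_k\|.$$
Divide by $Pred_k$ and use (2.3). □

Lemma 2.1 is taken from [11]. Lemma 2.2 expresses the known principle that a step is successful when the damping dominates the residual; compare [8, Lemma 3.1]. The rest of this section follows the standard trust region pattern and is not used in Section 3.

**Assumption 2.1.** *On $\mathbb R^n$, the Jacobian satisfies $\|J(x)\|\le L_1$ and is Lipschitz continuous with constant $L_2$.*

**Theorem 2.1** ([11, Theorem 2.1]). *If Assumption 2.1 holds, then $\liminf_{k\to\infty}\|J_k^TF_k\|=0$.*

**Proof.** Otherwise there is $\eta>0$ with $\|J_k^TF_k\|\ge\eta$ for all $k$. Since $\|F_k\|\le\|F_0\|$ by Lemma 2.1, the ratio $\lambda_k/\mu_k$ stays between two positive constants. In particular $\inf_k\lambda_k>0$. So $\{d_k\}$ is bounded by (2.3), and hence $\|F(y_k)\|\le\|F_0\|+L_1\|d_k\|$ is bounded.

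As $\|E_k\|\le L_2\|d_k\|^2$, Lemmas 2.1 and 2.2 give $1-\tilde r_k\le K/\mu_k$ for some constant $K$. Thus $\mu_k$ can increase only when $\mu_k<K/(1-p_1)$, so $\{\mu_k\}$ and $\{\lambda_k\}$ are bounded. Each rejection multiplies $\mu_k$ by four, so infinitely many steps are accepted.

By (2.1), $\|d_k\|\ge\eta/(L_1^2+\lambda_k)$, and then $\inf_kPred_k>0$ by (2.3). Each accepted step decreases $\mathcal W_k$ by at least $\tau p_0Pred_k$. This is impossible, because $\{\mathcal W_k\}$ is nonincreasing and nonnegative. □

## 3. Convergence order of Algorithm 2.1

For a point $z$, let $\bar z$ denote a nearest point of the closed set $X^*$. Put $\rho_k=\operatorname{dist}(x_k,X^*)=\|x_k-\bar x_k\|$.

**Assumption 3.1.** *There are $x^*\in X^*$ and $\varepsilon,\kappa,L>0$ such that the following hold, with $N=\{x:\|x-x^*\|\le\varepsilon\}$.*

(a) *$\|F(x)\|\ge\kappa\operatorname{dist}(x,X^*)$ for all $x\in N$.*

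(b) *$\|J(y)-J(x)\|\le L\|y-x\|$ for all $x,y\in N$.*

(c) *$\rho_k\to0$ and $\limsup_{k\to\infty}\|x_k-x^*\|<\varepsilon$.*

Conditions (a) and (b) are Assumption 3.1 of [11]. Condition (c) makes precise the standing hypothesis of [11, Section 3], whose proofs take the iterates within distance $\varepsilon/2$ of $x^*$. It ensures that points at distance $o(1)$ from $x_k$ lie in $N$ for large $k$.

Let $M=\max_{x\in N}\|J(x)\|$. Then, for large $k$,

$$\kappa\rho_k\le\|F_k\|\le M\rho_k. \tag{3.1}$$

Integrating $J-J(x)$ along the segment from $z$ to $y$ gives, for all $x,y,z\in N$,

$$\|F(y)-F(z)-J(x)(y-z)\|\le L\max\{\|y-x\|,\|z-x\|\}\,\|y-z\|. \tag{3.2}$$

The first lemma is the gradient error bound at two points. Its case $z_k=x_k$ is known [1, 11].

**Lemma 3.1.** *Let Assumption 3.1 hold and let $\|z_k-x_k\|\to0$. Then, for large $k$,*
$$\|J_k^TF(z_k)\|\ge\frac\kappa2\|F(z_k)\|.$$

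**Proof.** Since $\|z_k-\bar z_k\|\le\|z_k-x_k\|+\rho_k$, both $z_k$ and $\bar z_k$ are at distance $o(1)$ from $x_k$. For large $k$, (3.2) and the error bound therefore give
$$F(z_k)=J_k(z_k-\bar z_k)+w_k,\qquad \|w_k\|\le\frac\kappa2\|z_k-\bar z_k\|\le\frac12\|F(z_k)\|.$$
Taking the inner product with $F(z_k)$, we get
$$\frac12\|F(z_k)\|^2\le\|J_k^TF(z_k)\|\,\|z_k-\bar z_k\|\le\frac1\kappa\|J_k^TF(z_k)\|\,\|F(z_k)\|.\qquad\square$$

Taking $z_k=x_k$ gives $\frac\kappa2\|F_k\|\le\|J_k^TF_k\|\le M\|F_k\|$. By (1.3) and (3.1), there are constants $c_1,c_2>0$ such that, for large $k$,

$$c_1\mu_k\rho_k^\delta\le\lambda_k\le c_2\mu_k\rho_k^\delta. \tag{3.3}$$

From now on let $q=\min\{4-\delta,2\}$. The restriction $\delta<3$ says exactly that $q>1$.

**Lemma 3.2.** *Let Assumption 3.1 hold and put $C=2(1+ML)/\kappa$. Then*
$$\|d_k\|^2=O(\rho_k^q), \tag{3.4}$$
*and, for large $k$, we have $\|E_k\|\le L\|d_k\|^2$ and*
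$$\|F(y_k)\|\le C\max\{\lambda_k,\|d_k\|\}\,\|d_k\|. \tag{3.5}$$

**Proof.** As in [10], compare $d_k$ with $\bar x_k-x_k$ in (1.2). By (3.2), for large $k$,
$$\lambda_k\|d_k\|^2\le\varphi_k(d_k)\le\varphi_k(\bar x_k-x_k)\le L^2\rho_k^4+\lambda_k\rho_k^2.$$
Since $\lambda_k\ge c_1m_0\rho_k^\delta$, this proves (3.4).

In particular $d_k\to0$. So, for large $k$, (3.2) gives $\|E_k\|\le L\|d_k\|^2$, and Lemma 3.1 applies with $z_k=y_k$. Using (2.2), we obtain
$$\frac\kappa2\|F(y_k)\|\le\|J_k^T(R_k+E_k)\|\le\lambda_k\|d_k\|+ML\|d_k\|^2,$$
which implies (3.5). □

No upper bound for $\mu_k$ has been used so far. We now derive one from (3.5).

**Lemma 3.3.** *Let Assumption 3.1 hold. Then $x_{k+1}=y_k$ and $\mu_k=m_0$ for large $k$.*

**Proof.** Let $k$ be large. If $\lambda_k\ge\|d_k\|$, then Lemma 2.2 and (3.5) give
$$1-r_k\le CL\|d_k\|=o(1).$$
If $\lambda_k<\|d_k\|$, then $\|F(y_k)\|\le C\|d_k\|^2=o(\|F_k\|)$ by (3.5), (3.4), (3.1) and $q>1$. The numerator of $r_k$ is then positive, and $Pred_k\le\|F_k\|^2$ gives
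$$1-r_k\le\frac{\|F(y_k)\|^2}{\|F_k\|^2}=o(1).$$
Hence $\tilde r_k\ge r_k>p_2$ for all large $k$. From then on every step is accepted and $\mu_{k+1}=\max\{\mu_k/4,m_0\}$, so $\mu_k$ reaches $m_0$ and stays there. □

The main theorem follows by using (3.5) once more.

**Theorem 3.1** ([11, Theorem 3.1 and Remark 3.1(b)]). *Let $\theta\in[0,1]$ and $\delta\in(0,3)$, and let Algorithm 2.1 generate an infinite sequence for which Assumption 3.1 holds. Then, with $p=\min\{1+\delta,4-\delta,2\}>1$,*
$$\operatorname{dist}(x_{k+1},X^*)=O\big(\operatorname{dist}(x_k,X^*)^p\big)\qquad\text{and}\qquad\|F_{k+1}\|=O(\|F_k\|^p).$$

**Proof.** By Lemma 3.3 and (3.3), we have $\lambda_k=O(\rho_k^\delta)$, and $x_{k+1}=y_k$ for large $k$. Hence (3.1), (3.4) and (3.5) give
$$\kappa\rho_{k+1}\le\|F_{k+1}\|=O\big(\rho_k^{\delta+q/2}+\rho_k^q\big).$$
Here $\delta+q/2=\min\{1+\delta,2+\delta/2\}\ge p$ and $q\ge p$, so the right side is $O(\rho_k^p)$. By (3.1) it is also $O(\|F_k\|^p)$. □

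**Remark 3.1.** (a) The argument of [1, Proposition 4] bounds $\|J_{k+1}^TF_{k+1}\|$. This requires control of $(J_{k+1}-J_k)^TF_{k+1}$ through a preliminary estimate of $\|F_{k+1}\|$. In Lemma 3.2 the Jacobian stays at $x_k$, so that term never appears.

(b) The nonmonotone technique enters this section only through $\tilde r_k\ge r_k$. Theorem 3.1 therefore holds for any choice of reference values with $\mathcal W_k\ge\|F_k\|^2$. The proofs also apply unchanged to maps $F:\mathbb R^n\to\mathbb R^m$.

## 4. Conclusions

Under a local error bound and a locally Lipschitz Jacobian, and for iterates approaching the solution set as in Assumption 3.1(c), the order $\min\{1+\delta,4-\delta,2\}$ of Zhao and Tang follows from the classical step bound (3.4) and the residual estimate (3.5). The latter comes from applying the gradient error bound to the trial residual while keeping the current Jacobian. It needs no upper bound on the LM parameter, so it settles the ratio test as well as the rate.
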